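\documentclass[11pt]{amsart}
\usepackage{a4,amsmath,amssymb,amsthm}

\def\e{{\varepsilon}}
\def\div{\mathrm{div}\,}
\def\dist{\mathrm{dist}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\EE{\mathcal{E}}
\def\JJ{\mathcal{J}}
\def\MM{\mathcal{M}}
\def\RR{\mathcal{R}}
\def\TT{\mathcal{T}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[A Sharp Continuity Threshold for $BV$ Controls]{A Sharp Continuity Threshold for Weak Solutions of Linear Elliptic Problems with $BV$ Controls in Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study finite energy weak solutions of $-\mathrm{div}(\rho\nabla y)+y=f$, where $0<\rho\in BV$ and $\rho^{-1}\in L^1$, on a bounded Lipschitz domain with mixed boundary conditions and a relatively open Dirichlet part. Let $\omega$ be a concave modulus of continuity. If $\int_0^1 dh/(\sqrt h\,\omega(h))$ diverges, there is at most one weak solution with modulus $\omega$, and it satisfies the energy equality. If the integral converges, both conclusions fail for a suitable weight on a box, in every dimension $N\ge2$. The non-variational solution that we construct is the only optimal state of a control problem in coefficients of the type considered by Buttazzo and Kogut.
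\end{abstract}

\maketitle

\section{Introduction}\label{Sec 1}

The purpose of this paper is to find exactly how much continuity forces a weak solution of a degenerate elliptic equation to be variational, when the coefficient has bounded variation. We consider the problem
\begin{equation}\label{1.1}
\left\{
\begin{array}{ll}
-\div\big(\rho(x)\nabla y\big)+y=f&\text{ in }\Omega,\\
y=0&\text{ on }\Gamma_D,\\
\rho(x)\frac{\partial y}{\partial\nu}=0&\text{ on }\Gamma_N.
\end{array}
\right.
\end{equation}
Here $\Omega\subset\R^N$ is a bounded Lipschitz domain, $\Gamma_D$ is relatively open in $\partial\Omega$, $f\in L^2(\Omega)$, and the weight satisfies $0<\rho\in BV(\Omega)$ and $\rho^{-1}\in L^1(\Omega)$.

The closure $H_\rho$ of the smooth functions may be smaller than the space $W_\rho$ of functions with finite energy. In that case \eqref{1.1} has many weak solutions, and some of them violate the energy equality. Buttazzo and Kogut \cite{BK} took $\rho$ as a control, penalized its total variation, and proved that an optimal pair exists when all weak solutions are admitted as states. One would like to add that the optimal state is variational, at least when it is known to be continuous or H\"older continuous.

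We show that such an improvement is governed by the condition
\begin{equation}\label{1.2}
\int_0^1\frac{dh}{\sqrt h\;\omega(h)}=+\infty
\end{equation}
on the concave modulus of continuity $\omega$ of the state. If \eqref{1.2} holds, every function of $W_\rho$ with modulus $\omega$ belongs to $H_\rho$. Consequently there is at most one weak solution with this modulus, and it satisfies the energy equality (Theorem \ref{Th A}). If \eqref{1.2} fails and $N\ge2$, we construct on a box a weight $\rho$ as above and a nonzero weak solution with modulus $\omega$ for $f=0$. For suitable data this solution is the only optimal state in the problem of \cite{BK}, and the optimal cost is strictly below the infimum over variational pairs (Theorem \ref{Th B}). Thus the critical H\"older exponent is $1/2$. For moduli which behave like $\sqrt h\,\log^\beta(1/h)$ near zero, uniqueness holds for all such problems if and only if $\beta\le1$.

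Weights with $H_\rho\ne W_\rho$ were found in \cite{CS,Zh98}, and the resulting kinds of solutions are classified in \cite{ZP}. Zhikov's checkerboard weight, equal to $|x|^{\pm\alpha}$ in alternate quadrants (see \cite{CM}), has bounded variation for $0<\alpha<1$. The obstruction in that example is a discontinuity at a point. The usual sufficient conditions for $H_\rho=W_\rho$ concern the weight alone: the Muckenhoupt condition, exponential integrability of $\rho$ and $\rho^{-1}$ \cite{Zh13,APS}, or $\sqrt\rho\in W^{1,2}$ (see \cite{To} and the references there). A $BV$ weight need not satisfy any of them. Non-variational optimal pairs, for equations with unbounded skew-symmetric coefficients, are discussed in \cite{HK}.

The closest results known to us concern double phase energies $|\nabla y|^p+a(x)|\nabla y|^q$ with H\"older continuous $a$. Baroni, Colombo and Mingione \cite{BCM} showed that H\"older continuity of a minimizer enlarges the admissible range of exponents. Balci, Diening and Surnachev \cite{BDS} gave fractal examples for the sharpness of this range, and also for weighted energies. There is an analogy, too, with Onsager's threshold for the Euler equations \cite{CET}. We have not found an earlier threshold for $BV$ weights, even on the H\"older scale.

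For the positive result we attach to $\rho$ a length $\ell(x)$ such that $\int\rho/\ell$ is bounded by the total variation. Below this length a function of finite energy takes, up to a controlled error, only boundedly many values. A stopping time argument along curves then produces an upper gradient. The averaging over directions is borrowed from Davies' mean distance \cite{Da}, the pointwise estimate is in the spirit of Haj\l asz \cite{Ha}, and the passage to Lipschitz functions follows Cheeger \cite{Ch}. The example starts from the geometry of the super-dimensional case in \cite{BDS}, namely conductors placed over the gaps of a Cantor set. The additional work is to keep the variation finite up to the exact threshold, and to show that a solution of the equation, and not only an element of $W_\rho\setminus H_\rho$, has the prescribed modulus.

\section{Notation and Preliminaries}\label{Sec 2}

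Throughout, $\Omega\subset\R^N$ is a bounded Lipschitz domain, $\Gamma_D\subset\partial\Omega$ is relatively open and possibly empty, and $\Gamma_N=\partial\Omega\setminus\Gamma_D$. We write $C_0^\infty(\Omega;\Gamma_D)$ for the restrictions to $\Omega$ of the functions in $C_0^\infty(\R^N)$ that vanish on $\Gamma_D$, and $W^{1,1}(\Omega;\Gamma_D)$ for their closure in $W^{1,1}(\Omega)$. We use the convention $0\cdot\infty=0$.

A \emph{$BV$-weight} is a function $\rho\in BV(\Omega)$ with $\rho>0$ a.e. and $\rho^{-1}\in L^1(\Omega)$. We put
$$\langle y,\varphi\rangle_\rho=\int_\Omega(\rho\nabla y\cdot\nabla\varphi+y\varphi)\,dx,\qquad\|y\|_\rho^2=\langle y,y\rangle_\rho .$$
The Hilbert space $W_\rho$ consists of all $y\in W^{1,1}(\Omega;\Gamma_D)$ with $\|y\|_\rho<+\infty$, and $H_\rho$ is the closure of $C_0^\infty(\Omega;\Gamma_D)$ in $W_\rho$. By mollification and dominated convergence, $H_\rho$ contains the Lipschitz functions that vanish near $\overline{\Gamma_D}$.

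A \emph{modulus} is a continuous, strictly increasing, concave function $\omega$ on $[0,+\infty)$ with $\omega(0)=0$. We write $y\in C^\omega(\overline\Omega)$ if $|y(x)-y(x')|\le C\omega(|x-x'|)$ on $\overline\Omega$ for some $C$.

\bigskip

\textit{Slicing of $BV$ functions.} We need two standard facts \cite[Chapter 3]{AFP}. If $\rho\in BV(\R^N)$ and $e$ is a unit vector, the restrictions of $\rho$ to almost all lines parallel to $e$ belong to $BV(\R)$, and the integral of their variations over $e^\perp$ is at most $\int|D\rho|$. If $0\le p\in BV(\R)$, then for a.e. $t>0$ the set $\{p>t\}$ is, up to a null set, a union of $n(t)$ disjoint bounded intervals, where
\begin{equation}\label{2.1}
2\int_0^\infty n(t)\,dt=\int_\R|Dp|.
\end{equation}

\bigskip

\textit{Upper gradients.} By a \emph{curve} we mean a $1$-Lipschitz map $\gamma:[0,\tau]\to\R^N$ with $\tau\ge0$. The next lemma is well known (see \cite{Ch,HKST}). We recall its short proof.

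\begin{lemma}\label{Lem UG}
Let $X$ be a closed ball, $0\le\rho\in L^1(X)$ and $u\in C(X)$. Let $w:X\to[0,+\infty]$ be a Borel function with $\int_X\rho w^2\,dx<+\infty$ such that
$$|u(\gamma(\tau))-u(\gamma(0))|\le\int_0^\tau w(\gamma(s))\,ds$$
for every curve in $X$. Then $u$ is the pointwise limit of uniformly bounded Lipschitz functions $u_j$ with $\sup_j\int_X\rho|\nabla u_j|^2\,dx<+\infty$.
\end{lemma}

\begin{proof}
By the Vitali--Carath\'eodory theorem we may enlarge $w$ so that it is lower semicontinuous and $w\ge1$. Take continuous $w_j\ge1$ increasing to $w$. Let $u_j(x)$ be the infimum of $u(\gamma(\tau))+\int_0^\tau w_j(\gamma)\,ds$ over the curves in $X$ with $\gamma(0)=x$. Then $\min u\le u_j\le u_{j+1}\le u$, the function $u_j$ is Lipschitz, and $|\nabla u_j|\le w_j$ a.e.

Fix $x$ and choose curves $\gamma_j$ that realize $u_j(x)$ within $1/j$. Their parameter intervals are bounded because $w_j\ge1$, so a subsequence converges to a curve $\gamma$ starting at $x$. For each $i$ we obtain $\lim_ju_j(x)\ge u(\gamma(\tau))+\int_0^\tau w_i(\gamma)\,ds$. Letting $i\to\infty$ gives $\lim_ju_j(x)\ge u(x)$.
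\end{proof}

\bigskip

\textit{A transmission estimate.} The following estimate is obtained by classical means. What matters for us is that its constant does not depend on the jump of the coefficient. Let $B_r\subset\R^2$ be the disc of radius $r$ about the origin, and $B_r^\pm=B_r\cap\{\pm x_2>0\}$.

\begin{lemma}\label{Lem TR}
Let $a>0$ and let $\log a$ be $L$-Lipschitz on each of $B_1^\pm$. If $v\in W^{1,2}(B_1)$ solves $-\div(a\nabla v)=aF$ with $F\in L^2(B_1)$, then
$$[v]_{C^{0,3/4}(B_{1/2})}\le C(L)\big(\|\nabla v\|_{L^2(B_1)}+\|F\|_{L^2(B_1)}\big).$$
\end{lemma}

\begin{proof}
All constants depend only on $L$. We may assume that $v$ has mean zero, that the sum of the two norms is $1$, and that $a\le C$ in $B_1$ and $a\ge1/C$ in $B_1^+$. Let $D_h$ be the difference quotient in $x_1$. Horizontal translates of $a$ are comparable to $a$, and $|D_ha|\le Ca$. Testing with $D_{-h}(\kappa^2D_hv)$, where $\kappa$ is a cut-off function, therefore gives
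$$\int_{B_{3/4}}a|\nabla\partial_1v|^2\,dx\le C\int_{B_1}a\big(|\nabla v|^2+F^2\big)\,dx\le C.$$
In each half disc $-\Delta v=F+\nabla\log a\cdot\nabla v$ is bounded in $L^2$. Hence $v$ is bounded in $W^{2,2}(B^+_{3/4})$. On $B^-_{3/4}$ the function $v(x_1,x_2)-v(x_1,-x_2)$ has a Laplacian bounded in $L^2$ and vanishes on the diameter. By odd reflection it is bounded in $W^{2,2}(B^-_{1/2})$. Thus $\nabla v$ is bounded in $L^8(B_{1/2})$, and Morrey's inequality applies.
\end{proof}

\section{Setting of the Optimal Control Problem}\label{Sec 3}

We recall the framework of \cite{BK}. The data are $f,y_d\in L^2(\Omega)$, a number $m>0$, and functions $0<\xi_1\le\xi_2$ with $\xi_1^{-1},\xi_2\in L^1(\Omega)$. The admissible controls form the set
$$\RR_{ad}=\Big\{\rho\in BV(\Omega):\ \xi_1\le\rho\le\xi_2\text{ a.e.},\ \int_\Omega\rho\,dx=m\Big\}.$$
Each of them is a $BV$-weight.

\begin{definition}
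A function $y\in W_\rho$ is a weak solution of \eqref{1.1} if
\begin{equation}\label{3.1}
\langle y,\varphi\rangle_\rho=\int_\Omega f\varphi\,dx
\end{equation}
for all $\varphi\in C_0^\infty(\Omega;\Gamma_D)$, or equivalently for all $\varphi\in H_\rho$. It is a variational solution if there is a closed subspace $V$ with $H_\rho\subset V\subset W_\rho$ such that $y\in V$ and \eqref{3.1} holds for all $\varphi\in V$.
\end{definition}

By the Riesz theorem exactly one weak solution lies in $H_\rho$. It is variational, and we call it the $H$-solution. Every variational solution satisfies the energy equality
\begin{equation}\label{3.2}
\|y\|_\rho^2=\int_\Omega fy\,dx .
\end{equation}
Let $\Xi_W$ be the set of pairs $(\rho,y)$ in which $\rho\in\RR_{ad}$ and $y$ is a weak solution, and let $\Xi_{var}$ be the subset in which $y$ is variational. The cost is
$$\JJ(\rho,y)=\int_\Omega|y-y_d|^2\,dx+\int_\Omega\rho|\nabla y|^2\,dx+\int_\Omega|D\rho| .$$
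A minimizer of $\JJ$ on $\Xi_W$ is called a \emph{weak optimal pair}. The main theorem of \cite{BK} states that such a pair exists whenever $\RR_{ad}\ne\emptyset$. Our proofs do not use that theorem.

\section{Uniqueness of Continuous Weak Solutions}\label{Sec 4}

We work first in the whole space, with Borel representatives of $\rho$ and $\nabla u$. Put $M=2^{N+3}$. The total variation enters only through the following lemma.

\begin{lemma}\label{Lem scale}
Let $0\le\rho\in BV(\R^N)$, and let $u\in W^{1,1}(\R^N)$ be continuous with $\int\rho|\nabla u|^2\,dx<+\infty$. There are Borel functions $\ell,G:\R^N\to[0,+\infty]$ such that
\begin{equation}\label{4.1}
\int\frac\rho\ell\,dx\le4\int|D\rho|,\qquad\int\rho\,G^2\,dx\le C\int\rho|\nabla u|^2\,dx,
\end{equation}
and the following property holds for all $r>0$ and $\lambda\ge0$.
\begin{enumerate}
\item[(P)] If a set $A$ has diameter at most $r$, and $\ell\ge r$ and $G\le\lambda$ on $A$, then $u(A)$ is covered by $M$ closed intervals of length $4\lambda r$.
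\end{enumerate}
\end{lemma}

\begin{proof}
Let $\sigma$ be the uniform probability measure on the unit sphere. For $\rho(x)>0$ and a unit vector $e$ put
\begin{gather*}
L(x,e)=\sup\big\{r\ge0:\ \rho(x+te)\ge\rho(x)/2\text{ for a.e. }t\in(0,r)\big\},\\
\Lambda(x,e)=\max\{L(x,e),L(x,-e)\}.
\end{gather*}
Let $p\in BV(\R)$ be the restriction of $\rho$ to a line parallel to $e$, and let $t$ be a level as in \eqref{2.1}. Almost every point of the line at which $p/2<t<p$ lies in one of the $n(t)$ intervals of $\{p>t\}$. At such a point $\Lambda$ is at least half the length of that interval. Hence the integral of $1/\Lambda$ over $\{p/2<t<p\}$ is at most $2n(t)$. Integrating in $t$, and then over the lines, we get
$$\int_{\{\rho>0\}}\frac{\rho(x)}{\Lambda(x,e)}\,dx\le2\int|D\rho|.$$
For $\rho(x)>0$ define
\begin{gather*}
\MM(x,e)=\sup_{r>0}\frac1r\int_0^r\big(\sqrt\rho\,|\nabla u|\big)(x+te)\,dt,\\
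\frac1{\ell(x)}=2\int\frac{d\sigma(e)}{\Lambda(x,e)},\qquad G(x)^2=\frac{16}{\rho(x)}\int\MM(x,e)^2\,d\sigma(e).
\end{gather*}
The preceding bound and the one-dimensional maximal inequality give \eqref{4.1}.

By Fubini's theorem, for every $x$ outside a Borel null set and for $\sigma$-a.e. $e$, we have $|u(x+te)-u(x)|\le\int_0^t|\nabla u|(x+t'e)\,dt'$ for all $t>0$. On that null set, and on $\{\rho=0\}$, we set $\ell=G=0$.

Suppose that $\ell(x)\ge r>0$ and $G(x)\le\lambda$. By Chebyshev's inequality, $\Lambda(x,e)\ge r$ on a set of directions of measure at least $1/2$. Hence $L(x,e)\ge r$ on a set of measure at least $1/4$. Also $2\MM(x,e)^2\le\rho(x)G(x)^2$ outside a set of measure at most $1/8$. For almost all directions with both properties, and for $0<t\le r$,
$$|u(x+te)-u(x)|\le t\sqrt{2/\rho(x)}\,\MM(x,e)\le\lambda r .$$
Thus the set $Y_x=\{x'\in B(x,r):|u(x')-u(x)|\le\lambda r\}$ fills at least $1/8$ of $B(x,r)$.

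If the values of $u$ at $x_1,\dots,x_n\in A$ are more than $2\lambda r$ apart, the sets $Y_{x_i}$ are disjoint subsets of $B(x_1,2r)$. So $n\le8\cdot2^N=M$. A maximal family of this kind yields (P).
\end{proof}

Property (P) still allows $u$ to pass between different values on the small part of a curve where $\ell$ is small or $G$ is large. Under \eqref{1.2} such passages contribute nothing in the limit.

\begin{lemma}\label{Lem curve}
In addition to the assumptions of Lemma \ref{Lem scale}, let $u\in C^\omega(\R^N)$, where $\omega$ satisfies \eqref{1.2}. Then for every curve with $\int_0^\tau\ell(\gamma)^{-1/2}\,ds<+\infty$,
$$|u(\gamma(\tau))-u(\gamma(0))|\le C_N\int_0^\tau G(\gamma)\,ds .$$
\end{lemma}

\begin{proof}
We regard $u,\ell,G$ as functions of $s\in[0,\tau]$, and may assume that $\tau>0$ and that $G$ is integrable. Put $\e=1/(8(M+1))$ and $\Delta(I)=|u(b)-u(a)|$ for $I=[a,b]$. Call $I$ \emph{bad} if
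$$|\{s\in I:\ell(s)<|I|\}|>\e|I|,$$
and \emph{good} otherwise.

\smallskip
\textit{Step 1: a tree of intervals.} We build a tree $\TT$ with root $[0,\tau]$. The children of a bad interval are its two halves.

For a good interval $I=[a,b]$ let $\lambda_I$ be the least $\lambda\ge0$ with $|I\cap\{G>\lambda\}|\le\e|I|$. Then
\begin{equation}\label{4.2}
|I\cap\{G\ge\lambda_I\}|\ge\e|I| .
\end{equation}
The set $A_I=I\cap\{\ell\ge|I|,\ G\le\lambda_I\}$ satisfies $|I\setminus A_I|\le2\e|I|$. By (P), $u(A_I)$ is covered by $M$ closed intervals of length $4\lambda_I|I|$. Remove them from the open interval with ends $u(a)$ and $u(b)$. What remains consists of at most $M+1$ disjoint open intervals $Z_i$.

Since $u$ is continuous, for each $i$ there is a closed interval $J_i\subset I$ with $\Delta(J_i)=|Z_i|$ whose interior is mapped into $Z_i$. These $J_i$ are the children of $I$. Their interiors are disjoint and do not meet $A_I$. Using also the Cauchy--Schwarz inequality, we obtain
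\begin{gather}
\Delta(I)\le4M\lambda_I|I|+\sum_i\Delta(J_i),\label{4.3}\\
\sum_i|J_i|\le2\e|I|,\qquad\sum_i|J_i|^{1/2}\le\tfrac12|I|^{1/2}.\label{4.4}
\end{gather}
Every interval of $\TT$ has at most $M+1$ children, each at most half as long as its parent.

\smallskip
\textit{Step 2: the sum $\sum_{I\in\TT}|I|^{1/2}$ is finite.} The intervals of $\TT$ that contain a given point in their interior form a chain, along which the length is at least halved at each step. Hence
$$\sum_{I\text{ bad}}|I|^{1/2}\le\frac1\e\int_0^\tau\sum_{I\ni s,\ |I|>\ell(s)}|I|^{-1/2}\,ds\le\frac4\e\int_0^\tau\ell^{-1/2}\,ds<+\infty .$$
Let $\Sigma_n$ be the sum of $|I|^{1/2}$ over the first $n$ generations. By \eqref{4.4},
$$\Sigma_n\le\sqrt\tau+\tfrac12\Sigma_n+\sqrt2\sum_{I\text{ bad}}|I|^{1/2},$$
so $\Sigma_n$ is bounded.

\smallskip
\textit{Step 3: the errors in \eqref{4.3}.} For a good $I\in\TT$ let $I^\sharp$ be the union of the children of all good strict descendants of $I$. It suffices to use the maximal such descendants, which do not overlap and lie in the children of $I$. Applying \eqref{4.4} twice gives $|I^\sharp|\le4\e^2|I|\le\e|I|/2$. By \eqref{4.2},
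$$\lambda_I|I|\le\frac2\e\int_{I\setminus I^\sharp}G\,ds .$$
If $I_3\subsetneq I_2\subsetneq I_1$ are good intervals of $\TT$, then $I_3\subset I_1^\sharp$. So almost every point belongs to at most two of the sets $I\setminus I^\sharp$, and
$$\sum_{I\text{ good}}\lambda_I|I|\le\frac4\e\int_0^\tau G\,ds .$$

\smallskip
\textit{Step 4: conclusion.} For $0<h<\tau$ let $\nu(h)$ be the number of intervals of $\TT$ longer than $h$. Apply \eqref{4.3} to the good ones and the triangle inequality to the bad ones. We are left with at most $(M+1)\nu(h)$ intervals of length at most $h$, whence
$$\Delta([0,\tau])\le\frac{16M}\e\int_0^\tau G\,ds+C\nu(h)\,\omega(h).$$
By Step 2,
$$\int_0^\tau\frac{\nu(h)}{\sqrt h}\,dh=2\sum_{I\in\TT}|I|^{1/2}<+\infty .$$
Together with \eqref{1.2} this forces $\liminf_{h\to0}\nu(h)\omega(h)=0$, and the lemma follows.
\end{proof}

We can now prove the first main result.

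\begin{theorem}\label{Th A}
Let $\Omega\subset\R^N$ be a bounded Lipschitz domain, let $\Gamma_D\subset\partial\Omega$ be relatively open, and let $\rho$ be a $BV$-weight. If the modulus $\omega$ satisfies \eqref{1.2}, then
$$W_\rho\cap C^\omega(\overline\Omega)\subset H_\rho .$$
In particular, for every $f\in L^2(\Omega)$, a weak solution of \eqref{1.1} in $C^\omega(\overline\Omega)$ coincides with the $H$-solution and satisfies \eqref{3.2}. Every pair $(\rho,y)\in\Xi_W$ with $y\in C^\omega(\overline\Omega)$ belongs to $\Xi_{var}$.
\end{theorem}

\begin{proof}
Let $y\in W_\rho\cap C^\omega(\overline\Omega)$. Its trace vanishes a.e. on the relatively open set $\Gamma_D$, so $y=0$ on $\overline{\Gamma_D}$. The functions $\mathrm{sign}(y)(|y|-t)_+$ converge to $y$ in the norm $\|\cdot\|_\rho$ as $t\downarrow0$. We may therefore assume that $y$ vanishes near $\overline{\Gamma_D}$.

By a partition of unity we may also assume that the support of $y$ is a compact subset of an open set $O$, disjoint from $\overline{\Gamma_D}$, of one of two kinds. Either $O\subset\Omega$, or in suitable coordinates
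$$O=\{|x'|<r,\ |x_N-\psi(x')|<r\},\qquad\Omega\cap O=O\cap\{x_N>\psi(x')\},$$
with $\psi$ Lipschitz. In the second case extend $y$ and $\rho$ to $O$ by the bi-Lipschitz reflection $x_N\mapsto2\psi(x')-x_N$. This preserves the classes $BV$, $W^{1,1}$, $C^\omega$ and the finiteness of the energy.

Let $u$ be the extension of $y$ by zero outside $O$. Choose $\kappa\in C_0^\infty(O)$ with $0\le\kappa\le1$ and $\kappa=1$ on the support of $u$. Apply Lemmas \ref{Lem scale} and \ref{Lem curve} to $u$ and $\kappa\rho\in BV(\R^N)$. They show that $w=C_NG+\ell^{-1/2}$ satisfies the assumptions of Lemma \ref{Lem UG}, with the weight $\kappa\rho$, on a ball containing $O$. Let $u_j$ be the resulting Lipschitz functions. The functions $\kappa u_j$ form a bounded sequence in $H_\rho$ and converge to $y$ in $L^2(\Omega)$. By weak compactness $y\in H_\rho$.

The other assertions follow because the $H$-solution is the only weak solution in $H_\rho$.
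\end{proof}

\section{Existence of Continuous Non-Variational Optimal States}\label{Sec 5}

From now on $\omega$ is a modulus for which \eqref{1.2} fails, normalized by $\omega(1)=1$. Until the final theorem we take $N=2$.

The construction uses an absolute constant $\e\in(0,1/600]$, fixed in Lemma \ref{Lem ext}, and a number $K\ge4$ depending on $\e$. The constants implied by $\lesssim$ and $\simeq$ may depend on $\omega$, $K$ and the fixed cut-off functions. They do not depend on the point, the gap or the scale under consideration.

\bigskip

\textit{The Cantor set.} Define $t_k$ by $\omega(t_k)=2^{-k}$ for $k\ge0$, and put $a_k=2^k\sqrt{t_k}$. Then
$$\sum_ka_k=\frac12\int_0^1\sum_{k:\,t_k>h}2^k\,\frac{dh}{\sqrt h}\le\int_0^1\frac{dh}{\sqrt h\,\omega(h)}<+\infty .$$
The sequence $b_k=\sup_j(10/11)^{|j-k|}a_j$ is also summable, and $b_0\ge1$. The numbers $r_k=4^{-k}(b_k/b_0)^2$ satisfy
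\begin{equation}\label{5.1}
r_0=1,\qquad3\le\frac{r_k}{r_{k+1}}\le5,\qquad\sum_k2^k\sqrt{r_k}<+\infty,\qquad\omega(r_k)\ge\frac{2^{-k}}{b_0^2},
\end{equation}
the last inequality by concavity. Put $\mu(h)=2^{-k}$ for $r_{k+1}<h\le r_k$, and $\mu(h)=1$ for $h>1$. Then $\mu\lesssim\omega$ and $\mu(2h)\le2\mu(h)$. For $0<h\le h'\lesssim1$ we also have
\begin{equation}\label{5.2}
\sqrt h\lesssim\mu(h)\lesssim h^{2/5},\qquad\mu(h')\lesssim(h'/h)^{3/4}\mu(h).
\end{equation}
We say that $F$ \emph{has modulus $\mu$} if $|F(x)-F(x')|\lesssim\mu(|x-x'|)$ for $x\ne x'$.

Let $S_0\subset[0,1]$ be the symmetric Cantor set whose $k$-th generation consists of $2^k$ intervals of length $r_k$. Its Cantor function $\Phi$, extended by $0$ on the left and by $1$ on the right, has modulus $\mu$. Put $S=S_0+2\Z$. This is a perfect null set, and we call the components of $\R\setminus S$ \emph{gaps}. Identifying $S$ with $S\times\{0\}$, we write
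$$\delta(x_1)=\dist(x_1,S)\le\tfrac12,\qquad d(x)=\dist(x,S).$$

An interval of length $h\in(r_{k+1},r_k]$ meets at most two intervals of generation $k$, and contains at most one gap lying outside them. By \eqref{5.1} and \eqref{5.2}, the gaps $I$ therefore satisfy
\begin{equation}\label{5.3}
\sum_{I\subset[c,c']}\sqrt{|I|}\lesssim\mu(c'-c)\qquad\text{if }0<c'-c\le4 .
\end{equation}
Moreover,
\begin{equation}\label{5.4}
\text{every interval of length }h\le1\text{ contains a point where }\delta\ge h/120 .
\end{equation}
Indeed, either $\delta\ge h/4$ at its midpoint, or it contains an interval of some generation $k$ with $r_k>h/20$. The central gap of the latter has length at least $r_k/3$.

\bigskip

\textit{The weight.} For a gap $I=(a,b)$ put $X=X_1+iX_2=(x_1-a+ix_2)/|I|$. The function
$$\zeta=s+i\phi=\log\tan(\pi X/2)$$
maps $I\times\R$ conformally onto $\{|\phi|<\pi/2\}$. The points $a$ and $b$ correspond to $s=-\infty$ and $s=+\infty$, and
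$$\tan\phi=\frac{\sinh\pi X_2}{\sin\pi X_1},\qquad\frac{dx}{d\zeta}=\frac{|I|}{\pi\cosh\zeta}.$$
Put $\Theta=\arctan K$ and $\Theta'=\arctan2K$, and define the lenses
$$P_I=\{|\phi|<\Theta\},\qquad P_I'=\{|\phi|<\Theta'\},\qquad P=\bigcup_IP_I .$$
The formula for $\tan\phi$ shows that we can fix $K=K(\e)\ge4$ so that
\begin{equation}\label{5.5}
\{x_1\notin S,\ \e|x_2|\le\delta(x_1)\}\subset P\subset\{|x_2|<K\delta(x_1)\}.
\end{equation}
Likewise $P_I'\subset\{|x_2|<2K\delta(x_1)\}$. By Koebe's distortion estimate,
\begin{equation}\label{5.6}
d\simeq|dx/d\zeta|\simeq|I|e^{-|s|}\quad\text{in }P_I' .
\end{equation}

Let $\Sigma=\R\times(-K,K)$ and $E=\Sigma\setminus P$. We take
$$\Omega=(-\tfrac12,\tfrac32)\times(-K,K),$$
with $\Gamma_D$ the union of the two open horizontal sides, and we set
\begin{equation}\label{5.7}
\rho=R_I(s):=|I|^{-1/2}e^{|s|/2}\ \text{ in }P_I,\qquad\rho=|x_2|\ \text{ in }E .
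\end{equation}
Thus $\rho\simeq d^{-1/2}$ in $P$, while $d/2\le\rho\le d$ in $E$. In each of the two regions $|\nabla\log\rho|\lesssim1/d$.

By \eqref{5.6}, the $BV(\R^2)$ norm of $(\rho-|x_2|)\chi_{P_I}$ is bounded by a constant times
$$\int_{P_I}d^{-3/2}\,dx+\int_{\partial P_I}d^{-1/2}\,d\mathcal H^1\lesssim\sqrt{|I|}.$$
Hence $\rho\in BV(\Omega)$ by \eqref{5.3}. The same estimate \eqref{5.3} gives $\delta^{-1/2}\in L^1_{loc}(\R)$. Since $d^{-p}\le\delta^{-1/2}|x_2|^{1/2-p}$ for $p\ge1/2$, we have
\begin{equation}\label{5.8}
d^{-p}\in L^1(\Omega)\quad\text{for }p<3/2 .
\end{equation}
In particular $\rho$ is a $BV$-weight.

Functions on $\Omega$ will be extended to $\Sigma$ by repeated even reflection in the vertical sides, which makes them $4$-periodic in $x_1$. These reflections preserve $S$, $P$ and $\rho$.

\bigskip

\textit{A function outside $H_\rho$.} Fix an even $\eta\in C_0^\infty(-1,1)$ with $\eta\ge0$ and integral $1$. For a function $F$ on $\R$ put
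$$TF(x)=\int F\Big(x_1+\frac{tx_2}{2K}\Big)\eta(t)\,dt .$$
Suppose that $F$ has modulus $\mu$ and is affine on every gap. Then $TF$ has modulus $\mu$, is smooth off $S$, equals $F(x_1)$ on $\{|x_2|<2K\delta(x_1)\}$, and satisfies
\begin{equation}\label{5.9}
|\nabla^jTF|\lesssim\mu(d)\,d^{-j}\quad\text{in }\Sigma\setminus S,\qquad j=1,2 .
\end{equation}
On $\{|x_2|<2K\delta(x_1)\}$ this follows from \eqref{5.2}, because $|F'|\lesssim\mu(|I|)/|I|$ and $d\lesssim|I|$ there. Elsewhere $d\simeq|x_2|$, and \eqref{5.9} is the usual bound for a mollification.

Fix $\vartheta\in C_0^\infty(-3K/4,3K/4)$ equal to $1$ on $[-2K/3,2K/3]$, and define on $\Omega\setminus S$
$$u=\vartheta(x_2)\,T\Phi,\qquad g=-\div(\rho\nabla u)+u .$$

For $y\in W_\rho$ and a gap $I=(a,b)$, let $\overline y(s)$ be the mean of $y$ over $|\phi|<\Theta$. The Dirichlet integral is conformally invariant and $\int R_I^{-1}ds=4\sqrt{|I|}$. Hence
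\begin{equation}\label{5.10}
\int_\R|\overline y\,'|\,ds\lesssim|I|^{1/4}\Big(\int_{P_I}\rho|\nabla y|^2\,dx\Big)^{1/2}.
\end{equation}
So $y^*(a)=\overline y(-\infty)$ and $y^*(b)=\overline y(+\infty)$ are continuous linear functionals on $W_\rho$, like the one-sided traces in Zhikov's example \cite{Zh98,CM}. The notation is unambiguous, since no two gaps share an endpoint.

\begin{lemma}\label{Lem u}
If $y\in H_\rho$ and $c<c'$ are endpoints of gaps, then
\begin{equation}\label{5.11}
y^*(c')-y^*(c)=\sum_{(a,b)\subset[c,c']}\big(y^*(b)-y^*(a)\big),
\end{equation}
the sum being over gaps. The function $u$ has modulus $\mu$ and belongs to $W_\rho\setminus H_\rho$. Moreover $|g|\lesssim\mu(d)/d$, $g\in L^2(\Omega)$, and
\begin{equation}\label{5.12}
\langle u,y\rangle_\rho=\int_\Omega gy\,dx\qquad\forall y\in W_\rho .
\end{equation}
\end{lemma}

\begin{proof}
Identity \eqref{5.11} holds for Lipschitz functions because $S$ is a null subset of $\R$. By \eqref{5.10}, \eqref{5.3} and the Cauchy--Schwarz inequality, both sides are continuous on $W_\rho$. So it holds on $H_\rho$.

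The gradient of $u$ vanishes near $\overline P\setminus S$. Hence $\rho\nabla u=|x_2|\nabla u$ is smooth off $S$. By \eqref{5.9} this field is bounded, and
$$|\nabla u|+|\nabla(\rho\nabla u)|\lesssim\mu(d)/d\lesssim d^{-3/5}.$$
Almost every line parallel to an axis misses $S$. So \eqref{5.8} shows that $u$ and $\rho\nabla u$ are of class $W^{1,2}(\Omega)$. This gives $u\in W_\rho$ and the assertions on $g$.

The normal component of $\rho\nabla u$ vanishes on $\partial\Omega$. Therefore \eqref{5.12} holds for $y\in C^\infty(\overline\Omega)$, and by density for all $y\in W^{1,1}(\Omega)\cap L^2(\Omega)$.

Finally, for $y=u$, $c=0$ and $c'=1$, the left side of \eqref{5.11} is $1$ and the right side is $0$. Thus $u\notin H_\rho$.
\end{proof}

Let $v$ be the orthogonal projection of $u$ onto $H_\rho$. The solution we seek is $u-v$, and the next three lemmas show that $v$ has modulus $\mu$. By \eqref{5.12} and reflection,
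\begin{equation}\label{5.13}
\int_\Sigma\rho\nabla v\cdot\nabla\varphi\,dx=\int_\Sigma(g-v)\varphi\,dx
\end{equation}
for all Lipschitz $\varphi$ with compact support in $\Sigma$. By approximation it also holds for $\varphi\in W^{1,2}$ with compact support in $\Sigma\setminus S$.

We identify $P_I$ with $\Pi=\R\times(-\Theta,\Theta)$. On $\Pi$, gradients and integrals refer to the variables $(s,\phi)$. For a function $\psi$ on $\Pi$ we define $\EE_I\psi$ as follows. We reflect $\psi$ evenly across $\phi=\pm\Theta$, multiply by a fixed function of $\phi$ in $C_0^\infty(-\Theta',\Theta')$ equal to $1$ on $[-\Theta,\Theta]$, and extend by zero outside $P_I'$.

\begin{lemma}\label{Lem lens}
For every gap $I$ and every interval $J\subset\R$ of length $1$,
\begin{equation}\label{5.14}
\int_{J\times(-\Theta,\Theta)}R_I^2\,|\nabla v|^2\,ds\,d\phi\lesssim1 .
\end{equation}
\end{lemma}

\begin{proof}
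Write $I=(a,b)$, $R=R_I\ge1$, and $v=\overline v(s)+w$ on $\Pi$. We estimate the two terms separately.

\smallskip
\textit{The term $w$.} On a period, $\rho\nabla v\,\chi_E$ and $g-v$ are square integrable. Testing \eqref{5.13} with $\EE_I\psi$ gives
\begin{equation}\label{5.15}
\Big|\int_\Pi R\,\nabla v\cdot\nabla\psi\Big|\lesssim\|\psi\|_{W^{1,2}(\Pi)}
\end{equation}
for $\psi\in W^{1,2}(\Pi)$ with bounded support. Since $2\Theta<\pi$, we have $\int w^2d\phi\le\int|\partial_\phi w|^2d\phi$ for a.e. $s$. In particular $\sqrt R\,(|w|+|\nabla w|)\in L^2(\Pi)$.

After cutting off in $s$ and passing to the limit, we may thus take $\psi=qw$ in \eqref{5.15}, where $q=\min\{R,n\}$ and $n\ge1$. The term with $\overline v\,'$ drops out because $w$ has mean zero in $\phi$. As $|q'|\le q/2$ and $q\le R$, we find
$$\frac12\int_\Pi Rq|\nabla w|^2\le\int_\Pi R\,\nabla w\cdot\nabla(qw)\lesssim\|qw\|_{W^{1,2}(\Pi)}\lesssim\Big(\int_\Pi Rq|\nabla w|^2\Big)^{1/2}.$$
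Letting $n\to\infty$ gives $\int_\Pi R^2|\nabla w|^2\lesssim1$.

\smallskip
\textit{The term $\overline v$.} Let $\psi=\psi(s)$ be smooth, with $\psi'$ supported in $J$, $\|\psi'\|_{L^2}\le1$ and $\psi(-\infty)=0$. Then $|\psi|\le1$. Put $c=\psi(+\infty)$ and $\Psi=T\chi_{(b,\infty)}$. The function $\Psi$ is smooth off $b$ and homogeneous of degree zero about $b$. It equals $0$ on the lenses to the left of $b$, including $P_I$, and $1$ on those to the right. With a fixed $\kappa\in C_0^\infty(B_1)$ equal to $1$ near the origin, set
$$\varphi=\EE_I\psi+c\,\kappa(x-b)\,\Psi .$$

This function is bounded and locally Lipschitz off $b$. Near $b$ it equals $c$ on $P$, and $|\nabla\varphi|\lesssim|x-b|^{-1}$. In $E$ we have $\rho\le|x-b|$. If we interpolate between $c$ on $B(b,r)$ and $\varphi$ outside $B(b,2r)$, we obtain a Lipschitz function whose difference from $\varphi$ has weighted energy $O(r)$. Hence $\varphi$ is admissible in \eqref{5.13}.

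We have $\varphi=\psi$ in $P_I$, and by \eqref{5.6}
$$\int_{\Sigma\setminus P_I}\rho|\nabla\varphi|^2dx\lesssim\int_\R e^{-|s|}\big(\psi^2+|\psi'|^2\big)ds+\int_{B(b,1)}\Big(\rho+\frac1{|x-b|}\Big)dx\lesssim1 .$$
So \eqref{5.13} yields $|\int_JR\,\overline v\,'\psi'\,ds|\lesssim1$. Taking the supremum over $\psi$ gives $\int_JR^2|\overline v\,'|^2ds\lesssim1$.
\end{proof}

We next carry this bound over to $E$, using the fact that $E$ is thin at every small scale. Put $B^x=B(x,d(x)/2)\cap\Sigma$.

\begin{lemma}\label{Lem ext}
If the absolute constant $\e$ is small enough, there is a bounded function $U$ on $\overline\Sigma$ with modulus $\mu$ such that
\begin{equation}\label{5.16}
\int_{B^x}\Big(|\nabla v|^2+\frac{|v-U|^2}{d^2}\Big)\lesssim\mu(d(x))^2\qquad\forall x\in\overline\Sigma\setminus S .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1: an extension of $v|_P$.} By \eqref{5.14}, on each gap $I=(a,b)$ we have $|\overline v(s)-v^*(a)|\lesssim R_I(s)^{-1}$ for $s\le0$, and the same bound with $v^*(b)$ for $s\ge0$. In particular $|v^*(b)-v^*(a)|\lesssim\sqrt{|I|}$. Since $v\in H_\rho$, it follows from \eqref{5.11}, \eqref{5.3} and periodicity that $v^*$ has modulus $\mu$ on the set of endpoints.

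Extend $v^*$ continuously to $S$ and affinely to the gaps. The resulting function $V$ is periodic and has modulus $\mu$, and $|V'|\lesssim|I|^{-1/2}$ on $I$. Put $U=\vartheta(x_2)\,TV$, so that $U=V(x_1)$ in $P$. By \eqref{5.14}, \eqref{5.6} and Poincar\'e's inequality in $\phi$,
$$\|v-U\|^2_{W^{1,2}((j,j+1)\times(-\Theta,\Theta))}\lesssim|I|e^{-|j|},\qquad j\in\Z .$$

The cells $P_I'\cap\{j<s<j+1\}$ are disjoint. On such a cell $d\simeq|I|e^{-|j|}$, its diameter is $\simeq d$, and its area is $\simeq d^2$. So each $B^x$ meets a bounded number of cells. By \eqref{5.9} and \eqref{5.2}, the function
$$\widetilde v=U+\sum_I\EE_I(v-U)$$
therefore satisfies \eqref{5.16} in place of $v$. It remains to estimate $w=v-\widetilde v$, which vanishes in $P$.

\smallskip
\textit{Step 2: absorption.} For a point $x$ with $t=|x_2|\in(0,2]$, let $Q^\lambda_x$ be the square with centre $x$, half side $\lambda t$, and sides parallel to the axes. Put
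$$e(t)=\sup_{|x_2|=t}\int_{Q_x^{1/8}}|\nabla w|^2 .$$
If $Q_x^{1/4}$ does not meet $E$, then $w=0$ on it. Otherwise $d\simeq t$ on this square. Since $v$ has finite energy, it follows that $e(t)\lesssim1/t$.

Let $t\le1$. Test \eqref{5.13} with $\kappa^2w$, where $\kappa$ is a cut-off between $Q_x^{1/8}$ and $Q_x^{1/4}$. Only $E$ contributes, and there $3t/4\le\rho\le5t/4$. We discard the term $\int\kappa^2w^2$, which has a favourable sign, divide by $t$, and use Young's inequality. This gives
$$\int_{Q_x^{1/8}}|\nabla w|^2\le\frac{C_0}{t^2}\int_{Q_x^{1/4}}w^2+C_0\int_{Q_x^{1/4}\cap E}\big(|\nabla\widetilde v|^2+|g-\widetilde v|^2\big)$$
with an absolute constant $C_0$. By Step 1 and Lemma \ref{Lem u}, the last integral is $\lesssim\mu(t)^2$.

By \eqref{5.4} and \eqref{5.5}, every horizontal segment of length $150\e t$ at height at most $5t/4$ meets the open set $P$, where $w=0$. Poincar\'e's inequality on such segments gives
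\begin{equation}\label{5.17}
\int_{Q_x^{1/4}}w^2\le(150\e t)^2\int_{Q_x^{1/2}}|\nabla w|^2 .
\end{equation}
The square $Q_x^{1/2}$ is covered by $64$ squares $Q^{1/8}_{x'}$ with $x'\in Q_x^{1/2}$. Hence
$$e(t)\le C_1\e^2\sup_{t/2\le t'\le2t}e(t')+C\mu(t)^2,\qquad0<t\le1,$$
where $C_1$ is absolute. We fix $\e\le1/600$ with $8C_1\e^2\le1$.

For $\tau>0$ the function $p_\tau(t)=\mu(t)^2+\tau/t$ satisfies $p_\tau(t')\le4p_\tau(t)$ when $t/2\le t'\le2t$. The number $A_\tau=\sup_{0<t\le2}e(t)/p_\tau(t)$ is finite. Since $e\lesssim1$ on $[1,2]$, we get $A_\tau\le A_\tau/2+C$ with $C$ independent of $\tau$. Letting $\tau\to0$ gives $e(t)\lesssim\mu(t)^2$.

On $B^x\cap E$ the height is at least $d(x)/4$. For $d(x)\le1/2$ we can therefore cover this set by a bounded number of squares $Q^{1/8}_{x'}$ with centres in it. Using also \eqref{5.17}, we obtain $\int_{B^x}(|\nabla w|^2+w^2/d^2)\lesssim\mu(d(x))^2$. For $d(x)>1/2$, estimate \eqref{5.16} follows directly from $v\in W_\rho$.
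\end{proof}

\begin{lemma}\label{Lem mod}
The function $v$ has a representative with modulus $\mu$ on $\overline\Omega$.
\end{lemma}

\begin{proof}
Fix $x\in\overline\Sigma\setminus S$ and put $r=d(x)$. In $B^x$ we have $-\div(\rho\nabla v)=\rho F$ with $F=(g-v)/\rho$. Since $\rho\gtrsim r$ there, Lemmas \ref{Lem u} and \ref{Lem ext} give
$$\|\nabla v\|_{L^2(B^x)}+r\|F\|_{L^2(B^x)}\lesssim\mu(r).$$
We claim that for a fixed small $c>0$
\begin{equation}\label{5.18}
|v(x')-v(x)|\lesssim\mu(r)\big(|x'-x|/r\big)^{3/4}\qquad\text{if }x'\in\overline\Sigma,\ |x'-x|\le cr .
\end{equation}

Suppose first that $B(x,2cr)$ meets no $\partial P_I$. Then $-\Delta v=F+\nabla\log\rho\cdot\nabla v$ in $B(x,2cr)\cap\Sigma$, and $|\nabla\log\rho|\lesssim1/r$. The claim follows by scaling from the $W^{2,2}$ estimate for the Laplacian, in the interior or at a flat Dirichlet boundary.

Suppose now that $B(x,2cr)$ contains a point of $\partial P_I$. In the variable $\zeta$ take a disc about that point, with a fixed radius so small that the disc lies in $P_I'\cap B^x$. By \eqref{5.6}, if $c$ is small, the concentric disc of half the radius contains $B(x,cr)$. In this variable the interface is a diameter, $\log\rho$ is uniformly Lipschitz on both sides, and $F$ is multiplied by $|dx/d\zeta|^2\simeq r^2$. So \eqref{5.18} follows from Lemma \ref{Lem TR}.

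By \eqref{5.18} and \eqref{5.2} we have $|v(x')-v(x)|\lesssim\mu(|x'-x|)$ when $|x'-x|\le c\,d(x)$. Averaging over $B(x,cr)\cap\Sigma$ and using \eqref{5.16}, we also get $|v-U|\lesssim\mu(d)$ off $S$. We set $v=U$ on $S$. If $|x'-x|>c\,d(x)$, then $d(x)+d(x')\lesssim|x'-x|$, and the required bound follows from the one for $U$.
\end{proof}

We arrive at the second main result, which shows that \eqref{1.2} cannot be weakened, even for optimal states.

\begin{theorem}\label{Th B}
Let $N\ge2$ and let $\omega$ be a modulus for which \eqref{1.2} fails. There are a box $\Omega\subset\R^N$, with $\Gamma_D$ the union of two opposite open faces, a $BV$-weight $\rho$, and a nonzero $z\in W_\rho\cap C^\omega(\overline\Omega)$ with the following properties.
\begin{enumerate}
\item[(i)] The function $z$ is a weak solution of \eqref{1.1} with $f=0$. Thus both uniqueness and the energy equality fail in $C^\omega(\overline\Omega)$.
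\item[(ii)] For $f=0$ and suitable data $y_d,m,\xi_1,\xi_2$, with $\RR_{ad}$ of infinite dimension, $(\rho,z)$ is a weak optimal pair. Every weak optimal pair has the state $z$, and
$$\min_{\Xi_W}\JJ=\min_{\Xi_{var}}\JJ-\|z\|_\rho^2<\min_{\Xi_{var}}\JJ .$$
\end{enumerate}
\end{theorem}

\begin{proof}
Let $N=2$ and $z=u-v$. This function is orthogonal to $H_\rho$, so it is a weak solution for $f=0$. By Lemmas \ref{Lem u} and \ref{Lem mod} it is nonzero and has modulus $\mu\lesssim\omega$. This proves (i).

In $O=\Omega\cap\{x_2>3K/4\}$ we have $u=0$ and $\rho=x_2>3$, and $z$ is smooth. By continuity of $\nabla z$ there are disjoint closed discs $O_1,O_2\subset O$ and a number $\lambda$ such that $|\nabla z|^2\ge\lambda$ on $O_1$ and $|\nabla z|^2\le\lambda$ on $O_2$. Take
$$y_d=g,\qquad m=\int_\Omega\rho\,dx,\qquad\xi_1=\rho-\chi_{O_1},\qquad\xi_2=\rho+\chi_{O_2}.$$
Then $\RR_{ad}$ contains $\rho-\psi_1+\psi_2$ for all smooth $0\le\psi_i\le\chi_{O_i}$ with equal integrals, so it has infinite dimension.

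Let $(\rho',y)\in\Xi_W$. The weights $\rho'$ and $\rho$ are comparable, so $W_{\rho'}=W_\rho$ and $H_{\rho'}=H_\rho$. Since $\rho'-\rho$ has compact support in $O$,
$$|D\rho'|(O)\ge D_2\rho'(O)=D_2\rho(O)=|D\rho|(O),$$
and therefore $\int_\Omega|D\rho'|\ge\int_\Omega|D\rho|$. The mass constraint gives
$$\|z\|_{\rho'}^2-\|z\|_\rho^2=\int_\Omega(\rho'-\rho)\big(|\nabla z|^2-\lambda\big)\,dx\le0 .$$
Using in turn \eqref{5.12}, the vanishing of $u$ in $O$, and $\langle v,y\rangle_{\rho'}=0$, we get
$$\int_\Omega gy\,dx=\langle u,y\rangle_\rho=\langle u,y\rangle_{\rho'}=\langle z,y\rangle_{\rho'} .$$
Consequently
\begin{align*}
\JJ(\rho',y)&=\|y-z\|_{\rho'}^2-\|z\|_{\rho'}^2+\|g\|^2_{L^2(\Omega)}+\int_\Omega|D\rho'|\\
&\ge\|y-z\|_{\rho'}^2+\JJ(\rho,z).
\end{align*}
Thus $(\rho,z)$ is optimal, and $z$ is the only optimal state. By \eqref{3.2}, every variational solution for $f=0$ is zero. Hence
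$$\min_{\Xi_{var}}\JJ=\JJ(\rho,0)=\JJ(\rho,z)+\|z\|_\rho^2,$$
which proves (ii).

For $N\ge3$ multiply $\Omega$, $\Gamma_D$, $O$ and $O_i$ by $(0,1)^{N-2}$, and let $\rho,u,v,g,z$ be independent of the new variables. We still have $v\in H_\rho$. Identity \eqref{5.12} and the orthogonality of $z$ to $H_\rho$ follow by averaging the test function in the new variables. The equality $D_2\rho'(O)=D_2\rho(O)$ still holds, because $\rho'-\rho$ vanishes for $x_2$ near $3K/4$ and near $K$. The rest of the proof is unchanged.
\end{proof}

\begin{remark}
Theorem \ref{Th A} does not assert that the $H$-solution is continuous. In Theorem \ref{Th B} the weight is neither bounded nor bounded away from zero, and the constraints $\xi_1,\xi_2$ prescribe it near the singular set. We make no claim about sharpness within smaller classes of weights or constraints.
\end{remark}

\begin{thebibliography}{99}

\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.

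\bibitem{APS} L. Ambrosio, A. Pinamonti, G. Speight, \emph{Weighted Sobolev spaces on metric measure spaces}, arXiv:1406.3000.

\bibitem{BDS} A. Kh. Balci, L. Diening, M. Surnachev, \emph{New examples on Lavrentiev gap using fractals}, Calc. Var. Partial Differential Equations \textbf{59} (2020); arXiv:1906.04639.

\bibitem{BCM} P. Baroni, M. Colombo, G. Mingione, \emph{Regularity for general functionals with double phase}, Calc. Var. Partial Differential Equations \textbf{57} (2018).

\bibitem{BK} G. Buttazzo, P. I. Kogut, \emph{Weak optimal controls in coefficients for linear elliptic problems}, arXiv:1012.3290.

\bibitem{Ch} J. Cheeger, \emph{Differentiability of Lipschitz functions on metric measure spaces}, Geom. Funct. Anal. \textbf{9} (1999), 428--517.

\bibitem{CS} V. Chiad\`o Piat, F. Serra Cassano, \emph{Some remarks about the density of smooth functions in weighted Sobolev spaces}, J. Convex Anal. \textbf{1} (1994), 135--142.

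\bibitem{CM} A. Chiarini, P. Mathieu, \emph{Singular weighted Sobolev spaces and diffusion processes: an example (due to V. V. Zhikov)}, arXiv:1802.06592.

\bibitem{CET} P. Constantin, W. E, E. S. Titi, \emph{Onsager's conjecture on the energy conservation for solutions of Euler's equation}, Comm. Math. Phys. \textbf{165} (1994), 207--209.

\bibitem{Da} E. B. Davies, \emph{Heat Kernels and Spectral Theory}, Cambridge University Press, 1989.

\bibitem{Ha} P. Haj\l asz, \emph{Sobolev spaces on an arbitrary metric space}, Potential Anal. \textbf{5} (1996), 403--415.

\bibitem{HKST} J. Heinonen, P. Koskela, N. Shanmugalingam, J. T. Tyson, \emph{Sobolev Spaces on Metric Measure Spaces}, Cambridge University Press, 2015.

\bibitem{HK} T. Horsin, P. I. Kogut, \emph{Optimal $L^2$-control problem in coefficients for a linear elliptic equation}, arXiv:1306.2513.

\bibitem{To} J. M. T\"olle, \emph{Uniqueness of weighted Sobolev spaces with weakly differentiable weights}, arXiv:1110.2888.

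\bibitem{Zh98} V. V. Zhikov, \emph{Weighted Sobolev spaces}, Mat. Sb. \textbf{189} (1998), no. 8, 27--58.

\bibitem{Zh13} V. V. Zhikov, \emph{Density of smooth functions in weighted Sobolev spaces}, Dokl. Math. \textbf{88} (2013), 669--673.

\bibitem{ZP} V. V. Zhikov, S. E. Pastukhova, \emph{Homogenization of degenerate elliptic equations}, Sibirsk. Mat. Zh. \textbf{49} (2008), no. 1, 101--124.

\end{thebibliography}

\end{document}
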